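\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetAlFnt{\small}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Q}{\mathsf Q}
\newcommand{\I}{\mathsf I}
\newcommand{\one}{\bm 1}
\newcommand{\W}{\mathcal W}

\begin{document}

\title{An Elementary Proof That Fair Scheduling in Millimeter-Wave Backhaul Networks\\ Takes Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A millimeter-wave (mmWave) backhaul network must divide each frame among exponentially many sets of simultaneous links. Yuan, Lin, Widmer and Hollick proved that, when links do not interfere and capacities are rational, the maximum throughput fair scheduling (MTFS) problem can be solved in polynomial time. Their proof combines weighted matching with the Gr\"otschel--Lov\'asz--Schrijver theorem on separation and optimization. We prove the same result without that theorem. In its place we use one loop of the second-order perceptron, whose complete analysis consists of three short estimates. The loop needs no rounding, and its final state gives the slot lengths of a nearly optimal schedule by an explicit formula. Gaussian elimination then makes the schedule exactly optimal. Apart from linear algebra, the only result used is Edmonds' maximum weighted matching algorithm.
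\end{abstract}

\section{Introduction}
Dense mmWave deployments make it attractive to connect the mmWave base stations (mmBSs) to a gateway (eNB) over wireless links. Narrow beams let many of these links operate together, so the main restriction is the number of RF chains at each node. A scheduler must choose the links that are active in each slot, and the length of each slot.

Yuan, Lin, Widmer and Hollick~\cite{Yuan17} formulated this task as the {\em maximum throughput fair scheduling} (MTFS) problem: maximize the smallest throughput of an mmBS and, subject to that, the total throughput. Their main theorem states that MTFS is solvable in polynomial time with the ellipsoid algorithm. They write two linear programs with one variable per matching, separate over the duals by weighted matching, and apply the theorem of Gr\"otschel, Lov\'asz and Schrijver (GLS)~\cite{GLS81}.

That deduction is short because the GLS theorem contains the difficulty. It has to select polynomially many matchings, control the precision of the ellipsoids, and recover an exact primal solution from a computation on the dual. The goal of this paper is a proof that is short with all of this work included.

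We ask for a maximum weighted matching at a sequence of node prices, each obtained by solving one linear system. The last linear system also tells us how long to use each matching. The resulting schedule is so close to optimal that moving to a vertex makes it exactly optimal. The proof uses no ellipsoids, no linear programming solver, no strong duality and no description of the matching polytope. The gain is in the proof; we make no claim about practical speed.

Sec.~\ref{s:related} reviews earlier work and Sec.~\ref{s:model} fixes the model. Sec.~\ref{s:prelim} analyzes the loop, and Sec.~\ref{s:mtfs} derives the theorem. Sec.~\ref{s:extend} treats more general networks and Sec.~\ref{s:conclusions} concludes.

\section{Related Work}\label{s:related}
Polynomial-time routing and scheduling by matchings began with Hajek and Sasaki~\cite{Hajek88}, who compute link times and then decompose them into slots. The proof in~\cite{Yuan17} follows the treatment of fractional edge coloring by Nemhauser and Park~\cite{Nemhauser91}. The later paper~\cite{Yuan20} extends the theorem to full-duplex networks with several data streams per link, again by the ellipsoid algorithm. We keep the node-matching formulation of~\cite{Yuan17} and its conversion of node prices into link weights.

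The general GLS theory relies on the ellipsoid method in finite precision and on simultaneous Diophantine approximation~\cite{GLS88}. Dadush, V\'egh and Zambelli~\cite{DVZ26} avoid Diophantine approximation. They reduce exact optimization to finding a short nonnegative combination of oracle answers, which they extract from cutting plane or rescaling methods. Earlier certificates of this kind appear in~\cite{Burrell85,NOR10}. Thus the conclusion of our Lemma~\ref{lem:short} is known, with fewer oracle calls. Our contribution is its short proof.

The update in our loop and its first estimate come from the second-order perceptron of Cesa-Bianchi, Conconi and Gentile~\cite{CCG05}. The closest form is Sakaue's CoRectron~\cite{Sakaue26}, which runs the same recursion with a linear optimization oracle to bound regret. Normalizing vectors in the current metric, and measuring progress by a determinant, are ideas from the rescaling algorithms of~\cite{DVZ20,Hoberg17}. Self-normalized rank-one updates also appear in~\cite{Cai26}.

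In contrast to the rescaling algorithms, our loop has no inner first-order phase. We multiply each answer by a power of two, stop after a fixed number of steps, and read the coefficients of the combination from the final iterate. We do not know an earlier source for this argument. Merging two objectives by a large weight and passing to a vertex are standard techniques~\cite{Schrijver86}.

\section{System model}\label{s:model}
We use the interference-free downlink model of~\cite{Yuan17}. There is one eNB with $R$ RF chains and a set $\W$ of $W\ge1$ mmBSs with one RF chain each. Every link goes from the eNB or an mmBS to another mmBS. Capacities are nonnegative rationals written in binary. After clearing denominators, they are integers $c_{uv}\le C$, where $C\ge1$.

At most $W$ chains of the eNB can be used at once, so we assume $R\le W$. Replace the eNB by $R$ copies with the same links, and call the resulting graph $G$. The sets of links that can be active together are the matchings of $G$, including the empty one.

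For a matching $M$ and $v\in\W$, let $a_v(M)$ be the capacity that $M$ brings into $v$ minus the capacity that it takes out. Then $\bm a(M)\in\mathbb Z^W$ and $|a_v(M)|\le C$. A {\em schedule} is a probability vector $\bm t=(t_M)$ indexed by matchings. We store only its nonzero entries, the {\em slots}. Its throughput vector, minimum throughput and network throughput are
\begin{gather*}
\bm h(\bm t)=\sum_M t_M\,\bm a(M),\\
\theta(\bm t)=\min_{v\in\W}h_v(\bm t),\qquad
\tau(\bm t)=\sum_{v\in\W}h_v(\bm t).
\end{gather*}

We use two algorithmic facts. A maximum weighted matching in a graph with rational edge weights can be found in polynomial time~\cite{Edmonds65}. Gaussian elimination over the rationals takes polynomial time~\cite[Ch.~3]{Schrijver86}. Time always means bit operations, and $\|\cdot\|$ is the Euclidean norm.

\section{Preliminary: short convex combinations}\label{s:prelim}
This section contains the argument that replaces the GLS theorem.

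\begin{lem}\label{lem:short}
Let $d,H$ be positive integers. Suppose an oracle answers every $\bm p\in\mathbb Q^d$ with some $\bm b\in\mathbb Z^d$ such that
\[
\|\bm b\|\le H\quad\text{and}\quad \bm p\T\bm b\le0 .
\]
Then Alg.~\ref{alg:short} finds a rational convex combination of the answers with norm at most $1$. It makes $O(d^2\log^2(2dH))$ calls. The lengths of the queries and the remaining running time are polynomial in $d$ and $\log H$.
\end{lem}

\begin{algorithm}[!t]
Let $k$ be the least positive integer with $2^k\ge(1+2kH^2)^{8d}$\;
Set $r=2kH^2$, $\Q=r\I$ and $\bm s=\bm 0$\;
\For{$i=1,\dots,k^2$}{
Query $\Q^{-1}\bm s$ and let $\bm b_i$ be the answer\;
\lIf{$\bm b_i=\bm 0$}{\Return $\bm b_i$ with weight $1$}
Take the largest $m_i\in\{1,2,4,\dots\}$ such that $\bm u_i=m_i\bm b_i$ satisfies $\bm u_i\T\Q^{-1}\bm u_i\le\frac1{2k}$\;
Replace $\Q$ by $\Q+\bm u_i\bm u_i\T$ and $\bm s$ by $\bm s+\bm u_i$\;
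}
Set $\bm p=\Q^{-1}\bm s$ and $\lambda_i=m_i(1-\bm p\T\bm u_i)$ for all $i$\;
\Return the $\bm b_i$ with weights $\lambda_i/\sum_j\lambda_j$\;
\caption{Compute a short convex combination}
\label{alg:short}
\end{algorithm}

\begin{proof}
Note that $k=O(d\log(2dH))$. We may assume that no answer is zero. Let $\Q_i,\bm s_i$ be the values after step $i$, and let $\Q,\bm s,\bm p$ be the final values. Write $\|\bm x\|_i^2=\bm x\T\Q_i^{-1}\bm x$. The matrices $\Q_i$ increase in the positive definite order, so these norms decrease with $i$. In particular $\|\bm b_i\|_{i-1}^2\le H^2/r=1/(2k)$. Hence $m_i$ exists, and its maximality gives
\begin{equation}\label{eq:size}
\frac1{8k}<\|\bm u_i\|_{i-1}^2\le\frac1{2k}.
\end{equation}

{\em (i) The weighted sum is short.} The oracle guarantees $\bm s_{i-1}\T\Q_{i-1}^{-1}\bm u_i\le0$, so
\[
\|\bm s_i\|_i^2\le\|\bm s_{i-1}+\bm u_i\|_{i-1}^2\le\|\bm s_{i-1}\|_{i-1}^2+\frac1{2k}.
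\]
After $k^2$ steps,
\begin{equation}\label{eq:potential}
\bm p\T\Q\bm p=\bm s\T\Q^{-1}\bm s\le k/2 .
\end{equation}
By the choice of the weights,
\[
\sum_i\lambda_i\bm b_i=\sum_i\bm u_i-\sum_i\bm u_i\bm u_i\T\bm p
=\bm s-(\Q-r\I)\bm p=r\bm p .
\]
Since $\|r\bm p\|^2\le r\,\bm p\T\Q\bm p\le rk/2=k^2H^2$, this sum has norm at most $kH$.

{\em (ii) The weights are positive.} Apply Cauchy--Schwarz in the final norm. By \eqref{eq:size} and \eqref{eq:potential},
\[
|\bm p\T\bm u_i|=|\bm s\T\Q^{-1}\bm u_i|\le\sqrt{\frac k2\cdot\frac1{2k}}=\frac12 .
\]
Therefore $\lambda_i\ge m_i/2$.

{\em (iii) The total weight is large.} Step $i$ multiplies the determinant by
\[
1+\|\bm u_i\|_{i-1}^2\ge1+\frac1{8k}\ge2^{1/(8k)},
\]
so $\det\Q\ge2^{k/8}r^d$. With $m=\sum_im_i$, every eigenvalue of $\Q$ is at most $r+\sum_i\|\bm u_i\|^2\le r+m^2H^2$. Taking $d$-th roots and dividing by $r$ gives
\[
1+\frac{m^2}{2k}\ge2^{k/(8d)}\ge1+2kH^2 .
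\]
Thus $\sum_i\lambda_i\ge m/2\ge kH$. Together with (i) and (ii), this shows that the output is a convex combination of norm at most $1$.

For the running time, each step at most doubles the determinant, by \eqref{eq:size}. The integer matrix $\Q_i$ has all eigenvalues at least $1$, so its entries are bounded in absolute value by $\det\Q_i\le2^{k^2}r^d$. Its diagonal bounds the squares of the entries of $\bm u_i$, and $m_i\le\|\bm u_i\|$. So the integers in $\Q_i,\bm u_i,\bm s_i$ and $m_i$ have polynomial length, and $m_i$ is found by polynomially many doublings. The queries and the weights are computed from these integers by Gaussian elimination.
\end{proof}

\section{Maximum Throughput Fair Scheduling}\label{s:mtfs}
\begin{mydef}[MTFS~\cite{Yuan17}]
Let $\theta^*$ be the maximum of $\theta(\bm t)$ over all schedules, and let $\tau^*$ be the maximum of $\tau(\bm t)$ over the schedules with $\theta(\bm t)=\theta^*$. A solution of the MTFS problem is a schedule that attains both values.
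\end{mydef}

\begin{thm}\label{thm:main}
In the model of Sec.~\ref{s:model}, the MTFS problem can be solved exactly in deterministic polynomial time. The algorithm computes $O(W^4\log^2(2WC))$ maximum weighted matchings and returns a schedule with at most $W$ slots. Its last step can be done either by Gaussian elimination or by the ellipsoid algorithm on an explicit linear program of polynomial size.
\end{thm}

We first show that it suffices to approximate a single objective. We then obtain the approximation from Lemma~\ref{lem:short}.

\subsection{From a nearly optimal schedule to an optimal one}
Put $D=(W+1)!\,C^{W+1}$ and $N=3WCD^2$. Define the {\em score} of a schedule, and the score of an MTFS solution, by
\[
z(\bm t)=N^2\theta(\bm t)+N\tau(\bm t),\qquad z^*=N^2\theta^*+N\tau^* .
\]

\begin{lem}\label{lem:exact}
Given a rational schedule with score at least $z^*-2$, we can compute in polynomial time an MTFS solution with at most $W$ slots.
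\end{lem}

\begin{proof}
Let $P$ be the set of points $\bm x=(\bm t,y,\bm\sigma)\ge\bm 0$ with
\[
\bm h(\bm t)-y\one-\bm\sigma=-C\one,\qquad \one\T\bm t=1 .
\]
All coordinates lie in $[0,2C]$, so $P$ is a polytope. Its constraint matrix is integral with $W+1$ rows, and all its minors are at most $D$ in absolute value.

Every point of $P$ has $y\le\theta(\bm t)+C$, and every schedule lifts to a point with equality. Hence maximizing first $y$ and then $\tau$ over $P$ gives $y^*=\theta^*+C$ and $\tau^*$, attained at a vertex $\bm x^*$. Let $F(\bm x)=N^2y+N\tau(\bm t)$, a linear function. The lift $\bm x$ of the given schedule has $F(\bm x)\ge F(\bm x^*)-2$.

We move $\bm x$ to a vertex without decreasing $F$. Suppose the columns on the support of $\bm x$ are linearly dependent. Gaussian elimination finds a minimal dependent subset, and Cramer's rule gives an integer dependency $\bm\xi\ne\bm 0$ on it with all $|\xi_j|\le D$. Choose its sign so that $F(\bm\xi)\ge0$. Since $P$ is bounded, we can move along $\bm\xi$ until another coordinate becomes zero. Each move shrinks the support and multiplies a common denominator of $\bm x$ by at most $D$. So we reach a vertex $\bm x$ in polynomial time.

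By Cramer's rule, the coordinates of any vertex have a common denominator at most $D$. The values of $y$ at two vertices are therefore equal or at least $D^{-2}$ apart, and the same holds for $\tau$. If $y<y^*$, then $|\tau|\le WC$ on $P$ gives
\[
F(\bm x^*)-F(\bm x)\ge N^2/D^2-2NWC=NWC\ge3 .
\]
If $y=y^*$ and $\tau<\tau^*$, the difference is at least $N/D^2\ge3$. Both cases are impossible, so the schedule in $\bm x$ solves MTFS.

Finally, a vertex has at most $W+1$ nonzero coordinates. One of them is $y=\theta^*+C$, because the idle schedule shows $\theta^*\ge0$. This leaves at most $W$ slots.
\end{proof}

\subsection{Solving the MTFS problem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a matching $M$ and $v\in\W$, set
\[
g_v(M)=N^2a_v(M)+N\sum_{u\in\W}a_u(M).
\]
These are integers of absolute value at most $\Gamma=N^2C+NWC$, and $z(\bm t)=\min_v\sum_Mt_Mg_v(M)$.

We build the oracle for Lemma~\ref{lem:short}. Given $\bm p\in\mathbb Q^W$, let $\bm p^+$ be its positive part. Let $\bm q$ be the probability vector proportional to $\bm p^+$, or the uniform one if $\bm p^+=\bm 0$. Give each mmBS $v$ the price $\pi_v=N^2q_v+N$ and each copy of the eNB the price $0$. Then
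\[
\bm q\T\bm g(M)=\sum_{v\in\W}\pi_va_v(M)=\sum_{(u,v)\in M}c_{uv}(\pi_v-\pi_u).
\]
So one maximum weighted matching computation finds an $M$ that maximizes $\bm q\T\bm g(M)$. This maximum is at least the average over the slots of an MTFS solution, which is at least $z^*$. Hence $\gamma=\lfloor\bm q\T\bm g(M)\rfloor$ satisfies $\gamma\ge z^*-1$ and $|\gamma|\le\Gamma$. The oracle answers with
\[
b_v=\begin{cases}\gamma-g_v(M)&\text{if }p_v>0,\\ 2\Gamma&\text{otherwise.}\end{cases}
\]
This is an integer vector of norm at most $H=2W\Gamma$, and
\[
\bm p\T\bm b\le(\bm p^+)\T\bm b=(\one\T\bm p^+)\bigl(\gamma-\bm q\T\bm g(M)\bigr)\le0 .
\]
Moreover, in both cases
\begin{equation}\label{eq:answer}
g_v(M)\ge\gamma-b_v\ge z^*-1-b_v .
\end{equation}

Apply Lemma~\ref{lem:short} with $d=W$. Since $\log H=O(W\log(2WC))$, it takes polynomial time and $O(W^4\log^2(2WC))$ calls. It returns convex weights $\mu_i$ such that every coordinate of $\sum_i\mu_i\bm b_i$ is at most $1$. Schedule the matching $M_i$ of the $i$-th call for time $\mu_i$. Averaging \eqref{eq:answer} gives
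\[
\sum_i\mu_ig_v(M_i)\ge z^*-2\qquad\text{for all }v\in\W .
\]
This schedule has score at least $z^*-2$, and Lemma~\ref{lem:exact} turns it into an MTFS solution with at most $W$ slots.

To finish with the ellipsoid algorithm instead, as in the wording of~\cite{Yuan17}, restrict $P$ to the matchings $M_i$. This is a face of $P$ with an explicit description of polynomial size, so that algorithm finds a vertex maximizing $F$ on it in polynomial time~\cite{Khachiyan80,Schrijver86}. The vertex has value at least $F(\bm x^*)-2$, and the last two paragraphs of the proof of Lemma~\ref{lem:exact} apply to it.
\end{proof}

\section{Extension to more general scenarios}\label{s:extend}
The proof uses matchings only to maximize a sum of link weights. Consider a network with rational capacities, $W$ mmBSs and any number of gateways. Let $\mathcal M$ be the family of link sets that may be active together, and define schedules and MTFS as before with $\mathcal M$ in place of the matchings.

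\begin{cor}
Suppose that $\emptyset\in\mathcal M$ and that, for arbitrary rational link weights, a maximum weight member of $\mathcal M$ can be found in polynomial time. Then MTFS can be solved exactly in polynomial time, with at most $W$ slots.
\end{cor}

\begin{proof}
After clearing denominators, let $C$ be one plus the sum of all capacities, so that $|a_v(M)|\le C$ still holds. Give every gateway the price $0$. The proofs of Sec.~\ref{s:mtfs} then apply unchanged.
\end{proof}

This covers the multi-RF-chain mmBSs of~\cite{Yuan17}, in time polynomial in the size of the node-expanded network. It also covers the full-duplex, interference-free networks of~\cite[Theorem~1]{Yuan20}. There $\mathcal M$ consists of the simple $b$-matchings, and optimizing over them reduces to weighted matching~\cite[Sec.~IV-C]{Yuan20}.

\section{Conclusions}\label{s:conclusions}
For interference-free backhaul networks with rational capacities, the polynomial-time solvability of MTFS follows from weighted matching and elementary linear algebra. The step previously delegated to the GLS theorem rests on the identity $\sum_i\lambda_i\bm b_i=r\bm p$. The perceptron inequality keeps the right side short, Cauchy--Schwarz makes the weights positive, and the growth of a determinant makes their sum large. As in the original theorem, the running time bound depends on the bit length of the capacities.

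\end{document}
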